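# MPCC: exact relaxation, weak nondegeneracy and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programmes with $m$ complementarity constraints, $m$ state variables and any number of controls. An objective function is *exact* if, for all right-hand sides and all controls, the solutions of the complementarity system are precisely the local minimizers subject to the inequalities alone. We characterize the nonlinear systems that have an exact objective near a given compact set and still have one after every small $\mathcal C^2$ perturbation. For these systems, and only for these, a single polynomial makes every solution in the set a strongly stable weakly nondegenerate S-stationary point with respect to the state. Equivalently, no nearby system has a *cycle* near the set, that is, a closed polygon along which one constraint of each pair increases. For $m\le2$ and convex sets, a pointwise matrix condition is equivalent as well. This fails for every $m\ge3$, and for $m=3$ we prove that no semialgebraic criterion exists.

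**Keywords:** Complementarity constraints; exact relaxation; strong stability; weak nondegeneracy; closing lemma; hidden Minkowski matrices

## 1. Introduction

Our subject is the family of mathematical programmes with complementarity constraints (MPCC)

$$P(f,F,q):\qquad \min_{x\in M[F,q]} f(x)\tag{1}$$

with

$$M[F,q]=\{x\in\mathbb R^n\mid \min\{r_l(x)-a_l,\ s_l(x)-b_l\}=0,\ l\in L\}.$$

Here $L=\{1,\dots,m\}$, $m\geq 1$, the *system* $F=(r,s)$ belongs to $\mathcal C^2(\mathbb R^n,\mathbb R^{2m})$, and $q=(a,b)$ is the *right-hand side*. The variable $x=(u,y)$ consists of a *state* $u\in\mathbb R^m$ and a *control* $y\in\mathbb R^k$. This is the usual structure of an equilibrium constraint [1]. We allow $k=0$, which covers nonlinear complementarity problems. Keeping only the inequalities gives the *relaxed problem*

$$P^{\rm rel}(f,F,q):\qquad \min\{f(x)\mid F(x)\ge q\}.\tag{2}$$

Strong stability in the sense of Kojima [2] has been investigated for several stationarity concepts of MPCC, see [3–5]. Günzel, Hernández Escobar and Rückmann [5] introduced *weakly nondegenerate* S-stationary points. They showed that near a strongly stable point of this kind, the M- and S-stationary points of all slightly perturbed problems are the stationary points of a relaxed standard programme. Locally, therefore, the objective enforces complementarity by itself. We ask the corresponding global question: *for which systems does one objective do so at all points and for all right-hand sides?*

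For affine systems the question is classical. Mangasarian [6] showed that linear complementarity problems with a so-called hidden Z-matrix are solved by a linear programme whose objective does not depend on the right-hand side; see also [7,8]. The uniquely solvable case leads to the hidden Minkowski matrices, characterized in [9,10]. For nonlinear systems, the results known to us are sufficient conditions, based on a fixed order in which the solution is a least element [11,12]. We give necessary and sufficient conditions. Our contribution has three parts:

- We characterize the systems that have an exact objective near a compact set, stably under $\mathcal C^2$ perturbations (Theorem 5.1). If each nearby system has its own merely continuous exact objective, then one polynomial serves all sufficiently close systems and yields weak nondegeneracy and strong stability.
- We prove a closing theorem (Theorem 4.5). If no such polynomial exists, then an arbitrarily small perturbation creates a cycle, which excludes every exact objective.
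- We determine when local exactness implies global exactness on convex compact sets. It does for $m\le2$ and does not for any $m\ge3$. For $m=3$, the global property admits no algebraic characterization at all (Theorems 6.1, 6.3 and 6.4).

Three restrictions should be noted. The splitting into states and controls is prescribed. Both functions of each pair have a variable right-hand side. Finally, exactness requires *every* solution to be a local minimizer, so for linear complementarity problems we obtain the hidden Minkowski matrices rather than all hidden Z-matrices. Global minimizers are treated under unique solvability in Theorem 5.4.

Cycles are known obstructions to the existence of an objective in revealed preference theory [13] and in the theory of violator spaces [14]. Lemma 4.3 is a version of the duality between cycles and Lyapunov functions of cone fields [15–17], and we claim no novelty for it. In that theory the cones may be widened at will. Here they are determined by gradients, only the functions may be perturbed, and the perturbation must be small up to second order. Theorem 4.5 overcomes this difficulty.

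Section 2 fixes the terminology. Section 3 relates weak nondegeneracy to exactness. Section 4 is devoted to cycles, and Section 5 contains the main result. Section 6 compares the local and the global property.

## 2. Preliminaries

Gradients are row vectors, and $D_u$ denotes differentiation with respect to the state. Inequalities between vectors hold componentwise. Let $S$ be the unit sphere of $\mathbb R^m$. For $w\in\mathbb R^m$ we write $x+w$ for $(u+w,y)$.

Throughout, $K\subset\mathbb R^n$ is nonempty and compact, and $\mathcal V(K)$ is the family of bounded open sets containing $K$. For a $\mathcal C^2$ mapping $G$, let $\|G\|^V$ be the supremum over $V$ of the absolute values of its components and of their first and second partial derivatives.

**Definition 2.1** (cf. [3,5]). Let $f\in\mathcal C^2$ and consider the equations

$$D_xf(x)=\rho^{\rm t}D_xr(x)+\sigma^{\rm t}D_xs(x),\qquad \rho_l(r_l(x)-a_l)=\sigma_l(s_l(x)-b_l)=0,\ l\in L.\tag{3}$$

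An index $l$ is *bi-active* if $r_l(x)=a_l$ and $s_l(x)=b_l$. A point $x\in M[F,q]$ is *C-*, *M-* or *S-stationary* if (3) has a solution $(\rho,\sigma)$, called a Lagrange vector, that satisfies at every bi-active index, respectively,

$$\rho_l\sigma_l\ge0;\qquad \rho_l,\sigma_l>0\ \text{ or }\ \rho_l\sigma_l=0;\qquad \rho_l,\sigma_l\ge0.$$

An S-stationary point is *weakly nondegenerate* if $(\rho_l,\sigma_l)\ne0$ for all its Lagrange vectors and all bi-active $l$. A feasible point of (2) is a *KKT point* if (3) has a solution $(\rho,\sigma)\ge0$.

**Definition 2.2** ([2,5]). Fix one of these concepts. A stationary point $\bar x$ is *strongly stable* if there is a closed ball $B$ centred at $\bar x$ with the following property. For every $\delta>0$ there is $\varepsilon>0$ such that each problem with $\|(\tilde f,\tilde F)-(f,F)\|^B\le\varepsilon$ has exactly one stationary point in $B$, and this point lies within distance $\delta$ of $\bar x$.

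The ball may be shrunk, since a function that is $\mathcal C^2$-small on a closed ball has an extension that is $\mathcal C^2$-small on a larger ball. Freezing the control in (1) gives the *state problem* $P_y(f,F,q)$, an MPCC in the variable $u$. We need the following special case of [18, Theorem 5.6].

**Theorem 2.3.** *Let $u$ be a strongly stable S-stationary point of $P_y(f,F,q)$ at which all indices are bi-active. Then $\rho^{\rm t}D_ur(u,y)+\sigma^{\rm t}D_us(u,y)=0$ and $(\rho,\sigma)\ge0$ imply $(\rho,\sigma)=0$.*

**Definition 2.4** (Exactness). Let $V\subset\mathbb R^n$ be open. A continuous function $f\colon V\to\mathbb R$ is an *exact objective* for $F$ on $V$ if, for all $q$ and all $x=(u,y)\in V$ with $F(x)\ge q$,

$$x\in M[F,q]\iff u\text{ is a local minimizer of }f(\cdot,y)\text{ on }\{u'\mid F(u',y)\ge q\}.$$

The system $F$ is *stably exact near $K$* if there are $V\in\mathcal V(K)$ and $\varepsilon>0$ such that every system $\tilde F$ with $\|\tilde F-F\|^V\le\varepsilon$ has an exact objective on $V$.

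The objective is allowed to depend on $\tilde F$ in an arbitrary way. We will also use the following elementary fact.

**(R)** A continuous function $\varphi$ on an interval is nondecreasing if, for every $t$, we have $\varphi(t')\ge\varphi(t)$ for all $t'>t$ sufficiently close to $t$.

## 3. Potentials and weak nondegeneracy

Put

$$\alpha_l(F,x,w)=\max\{D_ur_l(x)w,\ D_us_l(x)w\},\quad l\in L.$$

**Definition 3.1.** A vector $w\in\mathbb R^m$ is *ascending* at $x$ if $\alpha_l(F,x,w)\ge0$ for all $l$, and *strictly ascending* if all these inequalities are strict. A row vector $p$ is *admissible* at $x$ if $pw>0$ for every nonzero ascending $w$. A function $f\in\mathcal C^1(\mathbb R^n)$ is a *potential* for $F$ on $K$ if $D_uf(x)$ is admissible at every $x\in K$.

Thus $f$ is a potential if and only if $D_uf(x)w>0$ on the compact set

$$\mathcal A(F,K)=\{(x,w)\in K\times S\mid w\text{ is ascending at }x\}.$$

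By $\mathcal C^1$ approximation, a potential can always be replaced by a polynomial one.

For $\theta\in[0,1]^m$ let $F_\theta$ have the components $\theta_lr_l+(1-\theta_l)s_l$, and put $A_\theta(x)=D_uF_\theta(x)$. We call $\theta\in\{0,1\}^m$ a *selection*. If $A_\theta(x)w\ge0$, then $w$ is ascending. Conversely, every ascending $w$ satisfies this inequality for some selection.

The next lemma is essentially the geometry of hidden Minkowski matrices [9,10]. We include a proof.

**Lemma 3.2.** *For a point $x$ and a row vector $p$, the following four conditions are equivalent:*

(i) *$p$ is admissible at $x$.*

(ii) *For all $\theta\in[0,1]^m$, the matrix $A_\theta(x)$ is nonsingular and $pA_\theta(x)^{-1}>0$.*

(iii) *The same holds for all selections.*

(iv) *The set $\Lambda=\{(\rho,\sigma)\ge0\mid\rho^{\rm t}D_ur(x)+\sigma^{\rm t}D_us(x)=p\}$ is nonempty and bounded, and $\rho+\sigma>0$ on $\Lambda$.*

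*Under these conditions, let $\rho_l\sigma_l\ge0$ for all $l$ and put $v=\rho^{\rm t}D_ur(x)+\sigma^{\rm t}D_us(x)$. Then*

$$v=0\ \Longrightarrow\ (\rho,\sigma)=0,\qquad\quad v=p\ \Longrightarrow\ (\rho,\sigma)\ge0\ \text{ and }\ \rho+\sigma>0.\tag{4}$$

**Proof:** We omit the argument $x$.

(i) $\Rightarrow$ (ii). If $A_\theta w=0$, then $w$ and $-w$ are both ascending, so $w=0$. The columns of $A_\theta^{-1}$ are nonzero and ascending, so $pA_\theta^{-1}>0$.

(ii) $\Rightarrow$ (4) and (iv). If $\rho_l\sigma_l\ge0$ for all $l$, we can write $\rho_l=\mu_l\theta_l$ and $\sigma_l=\mu_l(1-\theta_l)$ with $\mu=\rho+\sigma$ and $\theta\in[0,1]^m$. Then $v=\mu^{\rm t}A_\theta$, which gives (4). Any selection provides an element of $\Lambda$. By (4), the recession cone of $\Lambda$ is trivial and $\rho+\sigma>0$ on $\Lambda$.

(iv) $\Rightarrow$ (iii). The gradients in the support of a vertex of $\Lambda$ are linearly independent, so the support has at most $m$ elements. It also meets each pair. Hence it is a selection $\theta$ with $A_\theta$ nonsingular and $pA_\theta^{-1}>0$.

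Fix $l$, and consider the face of $\Lambda$ on which only the components in this selection and in the $l$-th pair may be nonzero. Since the selected components of the vertex are positive and $\Lambda$ is bounded, this face is a segment of positive length. Its other endpoint is a vertex, whose support must be $\theta$ with the $l$-th entry switched. Repeating this step, we reach every selection.

(iii) $\Rightarrow$ (i). If $w\ne0$ is ascending, choose a selection with $A_\theta w\ge0$. Then $A_\theta w\neq0$, and so $pw=(pA_\theta^{-1})(A_\theta w)>0$. ■

**Lemma 3.3.** *Let $f\in\mathcal C^2$ be a potential for $F$ on $K$. There are $V\in\mathcal V(K)$ and $\varepsilon>0$ such that $D_u\tilde f(x)$ is admissible for $\tilde F$ at $x$ whenever $x\in V$ and $\|(\tilde f,\tilde F)-(f,F)\|^{\{x\}}\le\varepsilon$.*

**Proof:** The function $\max\{D_uf(x)w,\,-\min_l\alpha_l(F,x,w)\}$ is continuous and positive on $K\times S$. It therefore has a positive lower bound on $V\times S$ for some $V\in\mathcal V(K)$. The perturbation changes it by at most $\sqrt m\,\varepsilon$. ■

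**Lemma 3.4.** *Let $f\in\mathcal C^2$, let $D_uf(\bar x)$ be admissible at $\bar x=(\bar u,\bar y)$, and let $F(\bar x)\ge q$. Put $R=\{u\mid F(u,\bar y)\ge q\}$.*

(i) *If $\bar u$ is a local minimizer of $f(\cdot,\bar y)$ on $R$, then $\bar x\in M[F,q]$.*

(ii) *If $\bar x\in M[F,q]$, then $\bar u$ is a strict local minimizer of $f(\cdot,\bar y)$ on $R$. Moreover, it is a strongly stable weakly nondegenerate S-stationary point of $P_{\bar y}(f,F,q)$.*

**Proof:** We suppress $\bar y$.

(i) The Fritz John conditions hold at $\bar u$. By (4), the multiplier of the objective is nonzero and $\rho+\sigma>0$. Thus each pair contains an active constraint.

(ii) Choose a selection $\theta$ of active constraints. If $\bar u$ were not a strict local minimizer, there would be points $u^\nu\in R\setminus\{\bar u\}$ converging to $\bar u$ with $f(u^\nu)\le f(\bar u)$. An accumulation point $w$ of $(u^\nu-\bar u)/\|u^\nu-\bar u\|$ would satisfy $A_\theta(\bar u)w\ge0$ and $D_uf(\bar u)w\le0$. This contradicts admissibility.

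The positive vector $D_uf(\bar u)A_\theta(\bar u)^{-1}$ shows that $\bar u$ is S-stationary, and (4) gives weak nondegeneracy.

It remains to prove strong stability. The matrices $A_{\theta'}(\bar u)$, $\theta'\in[0,1]^m$, form a compact set of nonsingular matrices. Hence there is $c>0$ with $\|Aw\|\ge c\|w\|$ for all $w$ and all $A$ near this set. Let $B$ be a small ball around $\bar u$, let $(\tilde f,\tilde F)$ be close to $(f,F)$ on $B$, and put $\Phi=\min\{\tilde r-a,\tilde s-b\}$.

For $u,u'\in B$, the number $\Phi_l(u)-\Phi_l(u')$ lies between $\tilde r_l(u)-\tilde r_l(u')$ and $\tilde s_l(u)-\tilde s_l(u')$. By the mean value theorem, $\Phi(u)-\Phi(u')=A(u-u')$ with $A$ as above. Therefore

$$\|\Phi(u)-\Phi(u')\|\ge c\|u-u'\|.$$

By invariance of domain, the image of a ball of radius $\delta$ around $\bar u$, contained in $B$, includes the open ball of radius $c\delta$ around $\Phi(\bar u)$. For small perturbations $\|\Phi(\bar u)\|<c\delta$. So the perturbed problem has exactly one feasible point in $B$, and it lies within distance $\delta$ of $\bar u$. By Lemma 3.3 and the preceding paragraph, this point is S-stationary. ■

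When the control is free, a potential reduces the MPCC to the standard programme (2), for every control cost.

**Theorem 3.5.** *Let $f\in\mathcal C^2$ be a potential for $F$ on $K$, and let $q\in\mathbb R^{2m}$ and $g=g(y)\in\mathcal C^2$ be arbitrary. In $K$, the C-, M- and S-stationary points of $P(f+g,F,q)$ and the KKT points of $P^{\rm rel}(f+g,F,q)$ coincide. They are weakly nondegenerate, and the four notions of strong stability agree at each of them.*

**Proof:** For each of the four concepts, a Lagrange vector satisfies $\rho_l\sigma_l\ge0$ for all $l$. Applying (4) to the state components of (3) gives $(\rho,\sigma)\ge0$ and $\rho+\sigma>0$. Hence the point belongs to $M[F,q]$, and the vector is a Lagrange vector for all four concepts. This also proves weak nondegeneracy. By Lemma 3.3, the four stationary point sets coincide near the point for all slightly perturbed problems. This gives the last assertion. ■

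## 4. Cycles and a closing theorem

**Definition 4.1.** Let $O\subset\mathbb R^n\times S$ be relatively open. A *polygon in $O$* is a sequence $x^0,\dots,x^N$, $N\ge1$, with $x^i=x^{i-1}+t_iw^i$, $t_i>0$, and

$$(x,w^i)\in O\quad\text{for all }x\in[x^{i-1},x^i],\ i=1,\dots,N.$$

Its length is $\sum_it_i$, and it is *closed* if $x^N=x^0$. For an open set $V$, a *cycle of $F$ in $V$* is a closed polygon in

$$O(F,V)=\{(x,w)\in V\times S\mid w\text{ is strictly ascending at }x\}.$$

The control is constant along a polygon. Cycles persist under small $\mathcal C^1$ perturbations of $F$.

**Lemma 4.2.** *An exact objective for $F$ on $V$ is nondecreasing along every polygon in $O(F,V)$. If $F$ has a cycle in $V$, then it has no exact objective on $V$.*

**Proof:** Let $f$ be exact, and let $x$ lie on a side with direction $w$. From each pair select a function with positive derivative at $x$ in the direction $w$. Choose $q$ so that exactly the selected constraints are active at $x$ and the others hold strictly. Then $x\in M[F,q]$, and $F(x+tw)\ge q$ for small $t>0$. Hence $f(x+tw)\ge f(x)$ for small $t>0$, and (R) gives the first assertion.

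Consequently, $f$ is constant on every cycle. Replacing the vertex $x^1$ of a cycle by $x^1+z$, with $z\in\mathbb R^m$ small, gives another cycle. Thus $f(x^1+z)=f(x^0)$ for all small $z$. So $x^1$ is a local minimizer with respect to the state for any $q<F(x^1)$, although $x^1\notin M[F,q]$. This contradicts exactness. ■

We say that $f\in\mathcal C^1(\mathbb R^n)$ *increases on* a compact set $Z\subset\mathbb R^n\times S$ if $D_uf(x)w>0$ for all $(x,w)\in Z$. As before, $f$ can then be taken polynomial. We call $Z$ *recurrent* if no function increases on it. The empty set is not recurrent, and $F$ has a potential on $K$ if and only if $\mathcal A(F,K)$ is not recurrent. Put

$$Z_\delta=\{(x,w)\in\mathbb R^n\times S\mid \|x-x'\|<\delta,\ \|w-w'\|<\delta\ \text{ for some }(x',w')\in Z\}.$$

**Lemma 4.3** (cf. [15–17]). *If $Z$ is recurrent, then every open neighbourhood $O$ of $Z$ contains a closed polygon.*

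**Proof:** Suppose that $O$ contains none, and choose $\delta\in(0,1)$ with $Z_{3\delta}\subset O$. Cover the projection of $Z_\delta$ to $\mathbb R^n$ by $N$ sets of diameter less than $\delta$.

We claim that every polygon in $Z_\delta$ has length less than $N$. Otherwise, parametrize a polygon $\gamma$ of length at least $N$ by arc length. There are integers $0\le t_0<t_1\le N$ with $\|\gamma(t_1)-\gamma(t_0)\|<\delta$. Put

$$d=\frac{\gamma(t_1)-\gamma(t_0)}{t_1-t_0},\qquad \tilde\gamma(t)=\gamma(t)-(t-t_0)d,\quad t\in[t_0,t_1].$$

The curve $\tilde\gamma$ is closed, has constant control, and stays within distance $\delta$ of $\gamma$. Since $\|d\|<\delta$, its unit directions differ from those of $\gamma$ by less than $2\delta$. It is therefore a closed polygon in $Z_{3\delta}$, a contradiction.

Let $\tau(x)\in[0,N]$ be the supremum of the lengths of the polygons in $Z_\delta$ that end at $x$, with $\tau(x)=0$ if there are none. Small translates of such a polygon remain in $Z_\delta$. Hence $\tau$ is lower semicontinuous, and in particular measurable. If $(x,w)\in Z$, $z\in\mathbb R^n$, $\|z\|<\delta/2$ and $0<t<\delta/2$, then appending a side shows that

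$$\tau(x-z+tw)\ge\tau(x-z)+t.$$

Let $f$ be the convolution of $\tau$ with a smooth probability density supported in $\{\|z\|<\delta/2\}$. Then $f$ is smooth and $D_uf(x)w\ge1$ on $Z$. This contradicts recurrence. ■

**Lemma 4.4.** *Every recurrent compact set contains a recurrent compact set that is minimal with respect to inclusion.*

**Proof:** Consider a chain of recurrent compact subsets. If $f$ increased on their intersection, then by compactness one member of the chain would lie in the open set $\{(x,w)\mid D_uf(x)w>0\}$. This is impossible. So the intersection is recurrent, and Zorn's lemma applies. ■

We would like to perturb $F$ so that all ascending directions become strictly ascending. Adding the differential of a potential would achieve this, but we are interested in the case where there is none. The solution is to pass to a minimal recurrent set, because each of its proper compact subsets does carry an increasing function.

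**Theorem 4.5** (Closing theorem). *Assume that $F$ has no potential on $K$. Then there are a system $\hat F$ and a recurrent compact set $Z\subset K\times S$ such that*

$$\alpha_l(F+\eta\hat F,x,w)>0\qquad\text{for all }(x,w)\in Z,\ l\in L,\ \eta>0.\tag{5}$$

*In particular, $F+\eta\hat F$ has a cycle in $V$ for every $\eta>0$ and every $V\in\mathcal V(K)$. Each component of $\hat F$ is the sum of a polynomial and a constant multiple of one of the differences $r_l-s_l$.*

**Proof:** Let $Z$ be a minimal recurrent compact subset of $\mathcal A(F,K)$. It is nonempty. For a function $h$, write $h'$ for the function $(x,w)\mapsto D_uh(x)w$ on $Z$.

Fix $l\in L$. If $(r_l-s_l)'$ is not identically zero, put $h_l=r_l-s_l$. Otherwise, pick $(x^0,w^0)\in Z$ and put $h_l(x)=\langle w^0,u\rangle$. In both cases

$$h_l'\not\equiv0\qquad\text{and}\qquad (r_l-s_l)'\,h_l'\ge0\ \text{ on }Z.\tag{6}$$

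The set $\{h_l'=0\}$ is a proper compact subset of $Z$. By minimality, some polynomial $g_l$ increases on it. On the compact set $\{g_l'\le0\}$, the function $|h_l'|$ is then bounded away from zero. After multiplying $g_l$ by a small positive constant, we obtain

$$g_l'+|h_l'|>0\quad\text{on }Z.\tag{7}$$

Define $\hat r_l=g_l+h_l$ and $\hat s_l=g_l-h_l$. Using $\max\{\xi,\zeta\}=\frac12(\xi+\zeta+|\xi-\zeta|)$ and (6), we get on $Z$

$$
\begin{aligned}
\alpha_l(F+\eta\hat F,\cdot)&=\tfrac12(r_l+s_l)'+\eta g_l'+\tfrac12\big|(r_l-s_l)'+2\eta h_l'\big|\\
&=\alpha_l(F,\cdot)+\eta\,(g_l'+|h_l'|).
\end{aligned}
$$

The first term is nonnegative because $Z\subset\mathcal A(F,K)$, and the second is positive by (7). This proves (5). Thus $O(F+\eta\hat F,V)$ is an open neighbourhood of $Z$, and Lemma 4.3 provides the cycle. ■

The direction $\hat F$ does not depend on $\eta$. It is as smooth as $F$, and it is polynomial if $F$ is.

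## 5. Characterizations of stable exactness

An *ascending path* is a continuous, piecewise $\mathcal C^1$ curve with constant control such that, on each piece, $F_\theta$ is nondecreasing for some selection $\theta$. Such a path is traced by a solution when active right-hand sides are raised and inactive constraints are kept slack.

**Theorem 5.1.** *For a system $F$ and a nonempty compact set $K$, the following six conditions are equivalent:*

(i) *$F$ is stably exact near $K$.*

(ii) *There are a polynomial $f$, a set $V\in\mathcal V(K)$ and $\varepsilon>0$ such that $\tilde f$ is exact for $\tilde F$ on $V$ whenever $\|(\tilde f,\tilde F)-(f,F)\|^V\le\varepsilon$.*

(iii) *There is $f\in\mathcal C^2$ such that, for all $q$ and all $(u,y)\in K\cap M[F,q]$, the point $u$ is a strongly stable weakly nondegenerate S-stationary point of $P_y(f,F,q)$.*

(iv) *$F$ has a potential on $K$.*

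(v) *There are $V\in\mathcal V(K)$ and $\varepsilon>0$ such that no system $\tilde F$ with $\|\tilde F-F\|^V\le\varepsilon$ has a cycle in $V$.*

(vi) *$A_\theta(x)$ is nonsingular for all $x\in K$ and all selections $\theta$, and the ascending paths of $F$ in some $V\in\mathcal V(K)$ have uniformly bounded length.*

*The functions satisfying* (iii) *are precisely the $\mathcal C^2$ potentials on $K$, and they include polynomials.*

**Proof:** (iv) $\Rightarrow$ (ii). Take a polynomial potential and apply Lemmas 3.3 and 3.4.

(ii) $\Rightarrow$ (i). This is immediate.

(i) $\Rightarrow$ (v). Apply Lemma 4.2.

(v) $\Rightarrow$ (iv). Otherwise, Theorem 4.5 gives cycles of $F+\eta\hat F$ in $V$ for all $\eta>0$. Since $V$ is bounded, $\|\eta\hat F\|^V\le\varepsilon$ for small $\eta$, a contradiction.

(iv) $\Rightarrow$ (iii). By Lemma 3.4, every $\mathcal C^2$ potential satisfies (iii).

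(iii) $\Rightarrow$ (iv). For $x\in K$ take $q=F(x)$, so that all indices are bi-active. The set of Lagrange vectors of the state problem is the set $\Lambda$ of Lemma 3.2 for $p=D_uf(x)$. It is nonempty, it is bounded by Theorem 2.3, and weak nondegeneracy gives $\rho+\sigma>0$ on it. Hence $D_uf(x)$ is admissible.

(iv) $\Rightarrow$ (vi). Nonsingularity follows from Lemma 3.2. By Lemma 3.3, a polynomial potential $f$ on $K$ is also a potential on the closure $\overline V$ of some $V\in\mathcal V(K)$. Thus $D_uf(x)w\ge c>0$ on $\mathcal A(F,\overline V)$. The velocity of an ascending path is ascending, so its length is at most $(\max_{\overline V}f-\min_{\overline V}f)/c$.

(vi) $\Rightarrow$ (iv). Shrink $V$ so that $A_\theta$ is nonsingular on $\overline V$ for all selections. Suppose that $Z=\mathcal A(F,K)$ is recurrent, and fix $T>0$. By Lemma 4.3, for every $\delta>0$ there is a closed polygon in $Z_\delta$. Traversing it repeatedly gives a polygon $\gamma\colon[0,T]\to\mathbb R^n$ in $Z_\delta$, parametrized by arc length. Subdivide it into sides of length at most $\delta$.

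For a side with initial point $x$ and direction $w$, choose $(x',w')\in Z$ within $\delta$ of $(x,w)$. Choose also a selection $\theta$ with $A_\theta(x')w'\ge0$. To this side we assign the vector field

$$v(z)=A_\theta(z)^{-1}A_\theta(x')w',$$

acting on the state. The mapping $F_\theta$ is nondecreasing along its integral curves. Since $F\in\mathcal C^2$, all these fields have a common Lipschitz constant $C$ on $\overline V$, independent of $\delta$. From $v(x')=w'$ we get $\|v(\gamma(t))-w\|\le(2C+1)\delta$ on the side.

Start at $\gamma(0)$ and follow each field during the parameter interval of its side. This gives an ascending path $z(t)$. As long as it stays in $V$, Gronwall's inequality yields

$$\|z(t)-\gamma(t)\|\le(2C+1)\,\delta\,Te^{CT}.$$

For small $\delta$, the path therefore remains in $V$ up to time $T$ and has speed at least $1/2$. Its length is at least $T/2$. Since $T$ is arbitrary, this contradicts (vi). ■

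Conditions (iv) and (vi) involve only the unperturbed system. The next example shows that exactness alone does not imply them. The subsequent corollary shows that such examples are exceptional.

**Example 5.2.** Let $m=1$, $k=0$ and $r(u)=s(u)=u^3$. The function $f(u)=u$ is exact on $\mathbb R$. However, both directions are ascending at $0$, so there is no potential on $K=\{0\}$. Accordingly, the system $(u^3+\eta u,\ u^3-\eta u)$ has cycles near $0$ for every $\eta>0$.

**Corollary 5.3.** *Fix $V_0\in\mathcal V(K)$. There is a set of systems, open and dense with respect to $\|\cdot\|^{V_0}$, each member of which has exactly one of the following properties:*

(i) *It has a polynomial potential on $K$.*

(ii) *It has a cycle in every $V\in\mathcal V(K)$, and hence no exact objective on any such $V$.*

**Proof:** The systems with a potential form an open set by Lemma 3.3. The systems that are strictly ascending on some recurrent compact subset of $K\times S$ also form an open set. They satisfy (ii) by Lemmas 4.3 and 4.2. The union of the two sets is dense by (5), and (i) excludes (ii) by Theorem 5.1. ■

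We now turn to global minimizers. Call $F$ *well posed* if for each $(q,y)$ there is exactly one $u=u(q,y)$ with $(u,y)\in M[F,q]$, and this solution is continuous in $(q,y)$. An arbitrary function $f\colon K\to\mathbb R$ is *globally exact on $K$* if, for all $q$ and all $(u,y)\in K\cap M[F,q]$, the state $u$ is the unique global minimizer of $f(\cdot,y)$ on

$$\{u'\mid (u',y)\in K,\ F(u',y)\ge q\}.$$

**Theorem 5.4.** (i) *If $F$ is well posed and has a potential on every compact set, then on every compact set some polynomial is globally exact.*

(ii) *If $K$ contains a cycle of $F$, then no function, continuous or not, is globally exact on $K$.*

**Proof:** (i) Let $Q$ be a compact box containing $F(K)$, and let $Y$ be the projection of $K$ to the controls. Let $f$ be a polynomial potential on the compact set $\{(u(q,y),y)\mid q\in Q,\ y\in Y\}$.

Take $x^0\in K\cap M[F,q]$ and a point $x^1\in K$ with the same control $y$ and $F(x^1)\ge q$. Put

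$$q^0=\min\{F(x^0),F(x^1)\},\qquad q^t=(1-t)q^0+tF(x^1),\quad t\in[0,1].$$

Since $q\le q^0\le F(x^0)$, we have $x^0\in M[F,q^0]$. Clearly $x^1\in M[F,q^1]$. Hence $x^t=(u(q^t,y),y)$ is a continuous path from $x^0$ to $x^1$. Moreover, $q^t$ lies in $Q$ and is nondecreasing in $t$.

For $t'>t$ we have $F(x^{t'})\ge q^t$. If $t'$ is close to $t$, Lemma 3.4(ii) gives $f(x^{t'})\ge f(x^t)$, with equality only if $x^{t'}=x^t$. By (R), $f(x^t)$ is nondecreasing. If $f(x^1)=f(x^0)$, the path is locally constant to the right of every $t$. Being continuous, it is then constant, and $x^1=x^0$.

(ii) Subdivide the cycle so that on each side $[x^{i-1},x^i]$ some fixed selection $F_\theta$ is increasing. Give the selected constraints their values at $x^{i-1}$ as right-hand sides, and give the others very low right-hand sides. Then $x^{i-1}\in M[F,q]$ and $F(x^i)\ge q$. Global exactness would imply $f(x^{i-1})<f(x^i)$ for all $i$, which is impossible. ■

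## 6. Local versus global exactness

We say that $F$ satisfies *condition* (H) at $x$ if some vector is admissible at $x$. By Theorem 5.1, this is equivalent to stable exactness near $\{x\}$. For $r(x)=u$, it says that $D_us(x)$ is a hidden Minkowski matrix [9,10].

If $F$ is affine, the ascending directions do not depend on $x$. Then (H) already gives a linear potential on every compact set. For nonlinear systems, the relation between (H) and potentials depends on $m$.

The admissible vectors at a point form a convex cone, and by Lemma 3.3 each of them remains admissible nearby. So if (H) holds on $K$, a partition of unity gives a continuous field $p(x)$ of admissible vectors on a neighbourhood of $K$. This field has no zeros, since the columns of $A_\theta(x)^{-1}$ are ascending. The following proof combines this field with the classical planar index argument.

**Theorem 6.1.** *Let $m\le2$ and let $K$ be convex. Then $F$ is stably exact near $K$ if and only if* (H) *holds at every point of $K$.*

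**Proof:** Necessity follows from Theorem 5.1. For sufficiency, take the field $p$ on a convex set $V\in\mathcal V(K)$ and put

$$O=\{(x,w)\in V\times S\mid p(x)w>0\}.$$

This is an open neighbourhood of $\mathcal A(F,K)$. By Lemma 4.3 and Theorem 5.1, it suffices to show that $O$ contains no closed polygon. For $m=1$ this is clear, because $p$ has constant sign.

Let $m=2$, and suppose that there is a closed polygon in $O$. It lies in a plane of constant control. It never reverses its direction, since $(x,w)$ and $(x,-w)$ cannot both belong to $O$. A shortest closed subarc is therefore a simple closed polygon in $O$.

At each vertex, join the incoming and outgoing directions by the shorter circular arc. By the theorem of turning tangents, the resulting loop of directions has winding number $\pm1$. Throughout this loop the direction stays in the open half-plane $\{w\mid p(x)w>0\}$. Hence $p$ also has winding number $\pm1$ along the polygon. But $p$ has no zero on the convex slice of $V$ containing the polygon, so this winding number is $0$. ■

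For $m=2$ and $r(x)=u$, condition (H) holds whenever $N=D_us(x)$ has positive principal minors. Indeed, Lemma 3.2(iii) then reduces to

$$p>0,\qquad p_2N_{11}>p_1N_{12},\qquad p_1N_{22}>p_2N_{21},$$

and these inequalities are solvable. So every planar complementarity problem with a P-matrix Jacobian has a polynomial potential on each compact set. In general the objective cannot be linear.

**Example 6.2.** Let $m=2$, $k=0$, $r(u)=u$ and $s(u)=u+\|u\|^6u$. The Jacobian of $s$ is positive definite everywhere, so Theorem 6.1 applies.

At $(1,2)$ we have $D_us_1=(276,300)$, and hence $(-25,24)$ is strictly ascending there. By symmetry, $(24,-25)$ is strictly ascending at $(2,1)$. The direction $(1,1)$ is strictly ascending everywhere. These three vectors span the plane and sum to zero. By Lemma 4.2, a linear function that is exact on an open set containing both points would vanish identically. The zero function is not exact, so there is no such linear function.

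For the last two results, fix a piecewise polynomial $\mathcal C^2$ function $\chi\colon\mathbb R^2\to[0,1]$, with finitely many pieces. Let it have compact support in $(0,3)\times(-3,0)$ and equal $1$ near $[1,2]\times[-2,-1]$.

**Theorem 6.3.** *Let $m\ge3$, $k=0$ and $K=[-3,3]^m$. There is a system that satisfies* (H) *at every point of $K$ but has no exact objective on any $V\in\mathcal V(K)$. For $m=3$, it can be chosen well posed, with $r(u)=u$, and such that no function is globally exact on $K$.*

**Proof:** First let $m=3$. Put $\psi(\xi,\zeta)=7\xi\,\chi(\xi,\zeta)$, $r(u)=u$ and

$$s(u)=\big(u_1+\psi(u_2,u_3),\ \ u_2+\psi(u_3,u_1),\ \ u_3+\psi(u_1,u_2)\big).\tag{8}$$

The three nonlinear terms are supported in the pairwise disjoint sets

$$\{u_2>0>u_3\},\qquad \{u_3>0>u_1\},\qquad \{u_1>0>u_2\}.$$

Thus $D_us$ differs from the identity in at most one row, say the first. This row has the form $(c_1,c_2,c_3)$ with $c_1=1$. Ascending vectors satisfy

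$$w_2,w_3\ge0,\qquad c_1w_1\ge-|c_2|w_2-|c_3|w_3.$$

Hence $p=(c_1,1+|c_2|,1+|c_3|)$ is admissible, and (H) holds everywhere. This argument uses only $c_1>0$.

The system commutes with the permutation $\pi(u)=(u_3,u_1,u_2)$. Let

$$z=(3,1,-2),\qquad z'=(-3,2,-1).$$

On $[z,z']$ the direction is $(-6,1,1)$. Here $r_2$ and $r_3$ increase, and $s_1$ has directional derivative $-6+7=1$. The segment $[z',\pi z]$ has direction $(1,1,2)$, along which all $r_l$ increase. By symmetry, the hexagon

$$z,\ z',\ \pi z,\ \pi z',\ \pi^2z,\ \pi^2z',\ z\tag{9}$$

is a cycle contained in $K$. Lemma 4.2 and Theorem 5.4(ii) now exclude exact and globally exact functions.

To see that the system is well posed, note that its solutions are the fixed points of $u\mapsto\max\{a,\ b+u-s(u)\}$. This mapping is bounded, so a solution exists by Brouwer's theorem. All principal minors of $D_us$ equal $1$. By [19], a mapping on $\mathbb R^3$ with P-matrix Jacobians is a P-function, meaning that $\max_l(u_l-u'_l)(s_l(u)-s_l(u'))>0$ for $u\neq u'$. This implies uniqueness. Continuity follows from uniqueness and local boundedness.

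For $m>3$, add the pairs $r_l=s_l=u_l$, $l>3$. Condition (H) still holds everywhere. The sides of (9) are still ascending, so there is no potential on $K$. By Theorem 4.5, the systems $F+\eta\hat F$ have cycles in every $V\in\mathcal V(K)$. For small $\eta$ they satisfy (H) on $K$, by Lemma 3.3 and compactness. ■

The local property (H) is described by finitely many polynomial inequalities. The global property has no such description.

**Theorem 6.4.** *Let $m=3$ and $k=0$. There are a compact polyhedral set $K$ (a finite union of polytopes) and a family of piecewise polynomial systems $F_{\kappa,\beta}$, affine in the parameters, with the following property. For $0<\kappa\le1/3$ and $\beta>3\kappa$, condition* (H) *holds everywhere, and $F_{\kappa,\beta}$ is stably exact near $K$ if and only if*

$$\beta<3\kappa\coth(\kappa/2).\tag{10}$$

*Consequently, stable exactness cannot be characterized by any first-order formula over the real field in $F$, its derivatives and $K$.*

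**Proof:** Put $X(\xi)=\kappa\xi+\beta$, which is positive on $[-3,3]$. Keep $r(u)=u$, and replace the first component of (8) by

$$s_1(u)=u_1+\chi(u_2,u_3)\,(u_2-u_3-3)\,X(u_1).$$

On the support of $\chi$ we have $|u_2-u_3-3|<3$. Hence $\partial s_1/\partial u_1>0$, and (H) follows as before.

Let $\Gamma$ be the part of (9) leading from $z'$ to $z$. Its five sides are still ascending. Since $u_1$ increases strictly along it, $\Gamma$ is a simple arc. Put

$$R=\{(\xi,t,t-3)\mid |\xi|\le3,\ 1\le t\le2\},\qquad K=R\cup\Gamma.$$

Inspection of the five sides gives $R\cap\Gamma=\{z,z'\}$. At a point of $R$, a vector $w$ is ascending if and only if

$$w_2,w_3\ge0,\qquad \max\{w_1,\ w_1+X(u_1)(w_2-w_3)\}\ge0.\tag{11}$$

Let

$$J=\int_{-3}^3\frac{d\xi}{X(\xi)}=\frac1\kappa\ln\frac{\beta+3\kappa}{\beta-3\kappa}.$$

Then (10) is equivalent to $J>1$.

Assume first that $J\le1$. The solution of $\dot\xi=-JX(\xi)$ with $\xi(0)=3$ satisfies $\xi(1)=-3$. So the curve $(\xi(t),1+t,t-2)$ leads from $z$ to $z'$ within $R$. Its velocity is $(-JX,1,0)+(0,0,1)$, a sum of two ascending vectors by (11). A potential would increase strictly along this curve and along $\Gamma$, which is impossible.

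Now assume that $J>1$. Choose $\varepsilon>0$ with $1+2\varepsilon<J$, and put

$$\varphi(u)=\int_0^{u_1}\frac{d\xi}{X(\xi)}+(1+\varepsilon)u_2+\varepsilon u_3 .$$

By (11), $D_u\varphi$ is admissible on $R$. Furthermore,

$$\varphi(z)-\varphi(z')=J-1-2\varepsilon>0.$$

Extend $D_u\varphi|_R$ to a continuous admissible field $p$ on $K$, using a partition of unity along $\Gamma$. As $\Gamma$ is ascending, $p$ is positive on its tangent vectors. Multiply $p$ on $\Gamma$ by a suitable positive continuous function that equals $1$ at the endpoints. We can thereby arrange that

$$\int_\Gamma p\,du=\varphi(z)-\varphi(z').$$

Define $f=\varphi$ on $R$, and define $f$ on $\Gamma$ by integrating $p$ from $z'$. The two definitions agree at $z$ and $z'$, and increments of $f$ along polygonal paths in $K$ are integrals of $p$. Since $K$ is a connected finite union of polytopes, any $u,u'\in K$ are joined by such a path of length $O(\|u-u'\|)$. Therefore

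$$f(u')-f(u)=p(u)(u'-u)+o(\|u'-u\|)$$

uniformly on $K$. By Whitney's extension theorem [20], $f$ extends to a $\mathcal C^1$ function with gradient $p$ on $K$. This function is a potential, and Theorem 5.1 gives the asserted equivalence.

Finally, $K$ and the family $F_{\kappa,\beta}$ are semialgebraic. By the Tarski–Seidenberg theorem, a first-order criterion would make the parameter set (10) semialgebraic. But $\kappa\coth(\kappa/2)$ is not algebraic on any interval, since its meromorphic continuation has infinitely many poles. ■

## References

[1] Luo ZQ, Pang JS, Ralph D. Mathematical programs with equilibrium constraints. Cambridge: Cambridge University Press; 1996.

[2] Kojima M. Strongly stable stationary solutions in nonlinear programs. In: Robinson SM, editor. Analysis and computation of fixed points. New York: Academic Press; 1980. p. 93–138.

[3] Scheel H, Scholtes S. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math Oper Res. 2000;25:1–22.

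[4] Jongen HT, Shikhman V, Steffensen S. Characterization of strong stability for C-stationary points in MPCC. Math Program. 2012;132:295–308.

[5] Günzel H, Hernández Escobar D, Rückmann JJ. MPCC: strong stability of weakly nondegenerate S-stationary points. Optimization. 2024;73:3121–3145.

[6] Mangasarian OL. Linear complementarity problems solvable by a single linear program. Math Program. 1976;10:263–270.

[7] Cottle RW, Pang JS. A least-element theory of solving linear complementarity problems as linear programs. Math Oper Res. 1978;3:155–170.

[8] Dubey D, Neogy SK. On hidden Z-matrices and the linear complementarity problem. Linear Algebra Appl. 2016;496:81–100.

[9] Pang JS, Chandrasekaran R. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math Program Study. 1985;25:13–27.

[10] Morris WD, Lawrence J. Geometric properties of hidden Minkowski matrices. SIAM J Matrix Anal Appl. 1989;10:229–232.

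[11] Tamir A. Minimality and complementarity properties associated with Z-functions and M-functions. Math Program. 1974;7:17–31.

[12] Riddell RC. Equivalence of nonlinear complementarity problems and least element problems in Banach lattices. Math Oper Res. 1981;6:462–474.

[13] Houthakker HS. Revealed preference and the utility function. Economica. 1950;17:159–174.

[14] Gärtner B, Matoušek J, Rüst L, Škovroň P. Violator spaces: structure and algorithms. Discrete Appl Math. 2008;156:2124–2141.

[15] Sullivan D. Cycles for the dynamical study of foliated manifolds and complex manifolds. Invent Math. 1976;36:225–255.

[16] Fathi A, Siconolfi A. On smooth time functions. Math Proc Cambridge Philos Soc. 2012;152:303–339.

[17] Bernard P, Suhr S. Lyapounov functions of closed cone fields: from Conley theory to time functions. Commun Math Phys. 2018;359:467–498.

[18] Günzel H, Hernández Escobar D, Rückmann JJ. Strongly stable stationary points for a class of generalized equations. SIAM J Optim. 2023;33:950–977.

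[19] Moré JJ, Rheinboldt WC. On P- and S-functions and related classes of n-dimensional nonlinear mappings. Linear Algebra Appl. 1973;6:45–68.

[20] Whitney H. Analytic extensions of differentiable functions defined in closed sets. Trans Amer Math Soc. 1934;36:63–89.
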